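# On the Trade-off Between Linear and Locally Adaptive Compression on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear compressors make distributed optimization insensitive to the way the data is split, while locally adaptive compressors can be far cheaper when the workers are similar. We show that there is essentially nothing in between. For convex problems in any norm of type 2, every protocol, however nonlinear and interactive, either spends a number of bits quadratic in the gradient dissimilarity $\zeta$, or can be replaced by a linear compressor whose rank is at most its bit budget. For the $\ell_1$ ball in $\mathbb R^d$ with $\ell_q$-bounded gradients we determine the entire trade-off: accuracy $\epsilon$ costs $\epsilon^{-q}+\min\{\zeta^2,d^{1-2/q}\}/\epsilon^2$ bits. Both results hold up to factors that are subpolynomial as the number of workers grows.

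With only two workers, a composition of the two kinds of compressors beats this bound. Our lower bound therefore needs a multi-party argument, which we base on a tree of cancelling masks.

## 1 Introduction

We study the communication needed to solve

$$f^\star:=\min_{x\in X}\Big[f(x):=\frac1n\sum_{i\in[n]}f_i(x)\Big]\tag{1}$$

when each $f_i$ is known to only one of $n$ workers. The domain $X\subset\mathbb R^d$ and the average $f$ are convex, and $f$ is Lipschitz. The local functions are restricted only by a bound $\zeta$ on the distance between $\nabla f_i$ and $\nabla f$.

Stich (2020) analyzed how $\zeta$ affects methods with compressed gradients. The rate he obtained for quantized SGD contains a term quadratic in $\zeta$, and error feedback reduces this to a linear term. Bias correction leaves only a logarithm on strongly convex problems. If all workers apply the same *linear* compressor, then $\zeta$ does not appear at all. His note leaves two questions open. Can data-independent rates be obtained for general compressors and problem classes? And what is the optimal trade-off between linear compressors and those that adapt to the local data?

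Later methods removed $\zeta$ from the iteration complexity in many settings. However, iteration counts do not show whether an adaptive compressor keeps its advantage in *bits* over a linear one once it has been made robust to heterogeneity. We answer both questions in terms of bits and for arbitrary protocols.

Our first result holds for every symmetric convex domain and every gradient norm with bounded type-2 constant. Up to subpolynomial factors, any protocol that uses $B$ bits at dissimilarity $\zeta$ satisfies

$$\text{either}\qquad B\gtrsim\zeta^2,\qquad\text{or}\qquad\text{a linear compressor of rank }\lesssim B\text{ works for every data split.}$$

The exponent 2 is optimal. In particular, a method whose cost is linear or logarithmic in $\zeta$ has at most a polynomial advantage over linear compression.

We then consider the $\ell_1$ ball with gradients bounded in $\ell_q$, $q>2$. With Stich's Euclidean measure of dissimilarity, the bit complexities are

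$$\begin{aligned}
&\text{linear sketch:}&&\tilde{\mathcal O}\big(d^{1-2/q}/\epsilon^2\big),\\
&\text{local thresholding:}&&\tilde{\mathcal O}\big(\epsilon^{-q}+\zeta^2/\epsilon^2\big),\\
&\text{every protocol:}&&\text{at least }\big(\epsilon^{-q}+\min\{\zeta^2,d^{1-2/q}\}/\epsilon^2\big)^{1-o(1)}.
\end{aligned}$$

Thus the better of the two pure strategies is essentially optimal at every level of heterogeneity. For fixed $\zeta$ and $\epsilon$, requiring a data-independent guarantee raises the cost from $\operatorname{polylog}d$ to a power of $d$.

## 2 Related Work

Quantization (Alistarh et al., 2017) and error feedback (Seide et al., 2014) were adapted to heterogeneous data by Mishchenko et al. (2019), Richtárik et al. (2021) and Gao et al. (2024). Berg Thomsen et al. (2026) give tight analyses of error-feedback algorithms. The lower bounds of Huang et al. (2022) and He et al. (2023) count rounds under a worst-case compressor, so they do not limit what a well-chosen encoder can do.

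Acharya et al. (2019) introduced the $\ell_1/\ell_q$ setting for learning with sublinear communication. They treat identically distributed data, and the term $\epsilon^{-q}$ already appears in their upper bound. Sketching and thresholding of gradients are also well known (Ivkin et al., 2019; Sahu et al., 2021), and our algorithms combine standard ingredients. The lower bounds of Shamir (2014) and Braverman et al. (2016) allow arbitrary encoders, but they rely on conditionally independent inputs and charge each worker separately.

For two parties with unrestricted inputs, the threshold $d^{1-2/q}$ comes from the gap-$\ell_\infty$ problem (Saks and Sun, 2002; Bar-Yossef et al., 2004). Andoni et al. (2015) show that short sketches for a norm yield a linear embedding. Li et al. (2014) and Hosseini et al. (2019) convert streaming algorithms into linear sketches. These works are closest in spirit to our first result, but they allow the individual inputs to be vastly larger than their sum. Under restrictions on the inputs, better algorithms exist (Jayaram and Woodruff, 2018) and the conversion can fail (Kallaugher and Price, 2020). We determine how much heterogeneity forces linearity in convex optimization.

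Our proof borrows the cut-and-paste idea from Bar-Yossef et al. (2004), and a duality argument from the factorization theorems of Kwapień (1972) and Maurey (1974). The main new ingredient is the recursion in Section 6.

## 3 Assumptions

Throughout, $d\ge2$ and $0<\epsilon\le1/100$. The notation $\tilde{\mathcal O}$ hides powers of $\log(nd/\epsilon)$.

### 3.1 Regularity

Gradients are measured in a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The set $X$ is compact, convex and symmetric about the origin, and we write $h(g):=\max_{x\in X}\langle g,x\rangle$. The function $f$ is convex, and after rescaling

$$\|x\|_*\le1,\qquad\|\nabla f(x)\|\le1,\qquad\forall x\in X.\tag{2}$$

At points of non-differentiability, the $\nabla f_i$ are fixed selections whose average is a subgradient of $f$.

The *type-2 constant* $\tau$ of the norm is the smallest number such that

$$\mathbb E\Big\|\sum_a s_az_a\Big\|^2\le\tau^2\sum_a\|z_a\|^2\tag{3}$$

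for all finite families $(z_a)$ and independent uniform signs $s_a$. It satisfies $1\le\tau\le\sqrt d$. For the $\ell_q$ and Schatten-$q$ norms with $q\ge2$, one has $\tau\le\sqrt{q-1}$. For the maximum and spectral norms, $\tau=\mathcal O(\sqrt{\log d})$.

### 3.2 Gradient Dissimilarity

For general norms we use the condition

$$\max_{i\in[n]}\|\nabla f_i(x)-\nabla f(x)\|\le\zeta,\qquad\forall x\in X.\tag{4}$$

When $\|\cdot\|=\|\cdot\|_q$, we fix $r\in[2,q]$ and use

$$\frac1n\sum_{i\in[n]}\|\nabla f_i(x)-\nabla f(x)\|_r^r\le\zeta^r,\qquad\forall x\in X.\tag{5}$$

The case $r=2$ is the assumption of Stich (2020) with $Z=1$.

### 3.3 Protocols

Each worker knows its entire function and has unlimited memory and computation. The workers share a random string. In each round, the history and the random string determine a finite abelian group $\mathcal G$. Every worker contributes an element of $\mathcal G$, chosen by an arbitrary measurable rule, and all workers learn the sum. The round costs $\log_2|\mathcal G|$ bits.

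A *$B$-bit protocol*, with $B\ge1$, costs at most $B$ on every input. Its output $x_{\rm out}\in X$ is determined by the sums and the random string. It has *accuracy* $\epsilon$ on a problem if $\mathbb Ef(x_{\rm out})-f^\star\le\epsilon$.

This model describes all-reduce with arbitrary encoders. It also contains parameter-server protocols with $B$ uplink bits in total and free broadcast, because one worker can speak while the others contribute zero. Our lower bounds therefore cover error feedback, bias correction and local steps.

### 3.4 Compressors

A *linear compressor of rank $k$* multiplies each local gradient by the same random $k\times d$ matrix. Our locally adaptive compressor is soft thresholding, defined by $S_\theta(g)_j:=\operatorname{sign}(g_j)(|g_j|-\theta)_+$.

## 4 A Dichotomy for General Norms

We first describe the method behind all our upper bounds. Section 6 contains the central lower-bound argument, and the remaining proofs are in the appendix.

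### 4.1 Sketched Exponential Weights, Algorithm 1

> **Algorithm 1.** Input: a finite set $\mathcal V\subset X$, a feature $\hat v\in\mathbb R^d$ for each $v\in\mathcal V$, an encoder $\mathcal E:\mathbb R^d\to\mathbb R^d$, a rank $k$ and a stepsize $\gamma$.
>
> For $t=0,\dots,T-1$:
>
> 1. Set $x_t:=\sum_v\mu_t(v)v$, with probability weights $\mu_t(v)\propto\exp(-\gamma\sum_{s<t}\ell_s(v))$.
> 2. Draw a shared uniform matrix $U_t\in\{\pm1\}^{k\times d}$. Depending on the variant, let $I_t$ be all of $[n]$ or one uniformly random worker.
> 3. By all-reduce, obtain a rounded version $\hat s_t$ of $U_tz_t$, where $z_t:=|I_t|^{-1}\sum_{i\in I_t}\mathcal E(\nabla f_i(x_t))$.
> 4. Let $\ell_t(v)$ be $\frac1k\langle\hat s_t,U_t\hat v\rangle$, clipped to $[-1/\gamma,1/\gamma]$.
>
> Output the average of $x_0,\dots,x_{T-1}$.

**Lemma 1 (Convergence).** *Let $\Gamma,G,Z\ge1$, and let $\mathbb E_t$ denote expectation conditional on the past. Suppose that for all $t$ and $v\in\mathcal V$ we have $\|\hat v\|_2\le\Gamma$, $\|z_t\|_2\le Z$, and*

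$$|\mathbb E_t\langle z_t,\hat v\rangle-\langle\nabla f(x_t),v\rangle|\le b,\qquad\mathbb E_t\langle z_t,\hat v\rangle^2+\frac{2\Gamma^2}k\,\mathbb E_t\|z_t\|_2^2\le G^2.$$

*Then for $\gamma=\epsilon/G^2$ and $T=\lceil G^2(1+\ln|\mathcal V|)/\epsilon^2\rceil$,*

$$\mathbb Ef(x_{\rm out})\le\min_{\operatorname{conv}\mathcal V}f+2b+15\epsilon.$$

*Each iteration costs $\mathcal O(k\log(nd\Gamma Z/\epsilon))$ bits.*

### 4.2 Quadratic Cost or Linear Compression

**Theorem 2 (Dichotomy).** *There is an absolute constant $C$ with the following property. Let $D\ge2$ be an integer with $2^D\le n$, and set $\lambda:=C^D(d/\epsilon)^{C/D}$. Suppose a $B$-bit protocol has accuracy $\epsilon$ on all problems satisfying (2) and (4). Then at least one of the following holds.*

1. *$B>\zeta^2/(\lambda\tau^2)$.*
2. *There is a matrix $A$ such that Algorithm 1, with the linear compressor $g\mapsto U_tAg$ of rank $k\le\lambda\tau^2B$, has accuracy $180\epsilon$ after $\mathcal O(B/\epsilon^2)$ iterations. This holds for every problem satisfying (2), with any number of workers and any dissimilarity.*

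*If $X$ is a polytope with vertex set $\mathcal V$, then $\mathcal O((1+\log|\mathcal V|)/\epsilon^2)$ iterations also suffice in the second case.*

**Remark 3.** Choosing $D$ of order $\sqrt{\log(d/\epsilon)}$ makes both $\lambda$ and the required number of workers $\exp(\mathcal O(\sqrt{\log(d/\epsilon)}))$. For a fixed $n\ge4$, the loss is $\mathcal O_n\big((d/\epsilon)^{\mathcal O(1/\log n)}\big)$.

### 4.3 Discussion

**Subquadratic dependence on $\zeta$.** Suppose that for every $\zeta\ge1$ some protocol uses at most $B_0\zeta^a$ bits, where $B_0\ge1$ and $0\le a<2$. Apply Theorem 2 with $\zeta^{2-a}=\lambda\tau^2B_0$. It gives a linear compressor of rank at most $(\lambda\tau^2B_0)^{2/(2-a)}$. For a linear dependence on $\zeta$, the rank is roughly $B_0^2$. For a logarithmic dependence, it is roughly $B_0$.

**Cost of the replacement.** The linear method sends $\tilde{\mathcal O}(k)$ bits per iteration. On polytopes, its iteration bound is that of uncompressed exponential weights. In general its total cost is $\tilde{\mathcal O}(\lambda\tau^2B^2/\epsilon^2)$, so the simulation has polynomial overhead.

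**The Euclidean case.** For $\|\cdot\|=\|\cdot\|_2$, Lemma 1 applies with the identity encoder and $k=1$, so linear compression always works. The next section shows that local adaptivity matters in other norms.

## 5 The Optimal Trade-off on the $\ell_1$ Ball

In this section, $X$ is the unit $\ell_1$ ball and $\|\cdot\|=\|\cdot\|_q$ for a fixed $q\in(2,\infty)$. Constants may depend on $q$. We write $\alpha:=1-2/q$ and consider the high-dimensional regime $d\ge\epsilon^{-q}$.

### 5.1 Many Workers

**Theorem 4 (Trade-off).** *Let*

$$\Phi:=\epsilon^{-q}+\min\big\{(\zeta/\epsilon)^r,\ d^\alpha/\epsilon^2\big\}.$$

*Under (2) and (5), Algorithm 1 achieves accuracy $\epsilon$ with $\tilde{\mathcal O}(\Phi)$ bits. Conversely, for $n\ge4$, every protocol with accuracy $\epsilon$ on these problems needs*

$$B\ge\Phi^{\,1-C/\log n-C/\sqrt{\log\Phi}},$$

*where $C$ depends only on $q$.*

### 5.2 Two Workers

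**Theorem 5 (Composition).** *For $n=2$, under (2) and (5), soft thresholding followed by a shared linear sketch achieves accuracy $\epsilon$ with $\tilde{\mathcal O}\big(\epsilon^{-q}+\epsilon^{-2}\min\{(\zeta/\epsilon)^r,d\}^{\alpha}\big)$ bits.*

**Table 1.** Bit complexity on the $\ell_1$ ball with Euclidean dissimilarity ($r=2$).

| Method | Workers | Bits |
|---|---|---|
| Linear sketch | any $n$ | $\tilde{\mathcal O}(d^\alpha/\epsilon^2)$ |
| Thresholding at a sampled worker | any $n$ | $\tilde{\mathcal O}(\epsilon^{-q}+\zeta^2/\epsilon^2)$ |
| Composition | $n=2$ | $\tilde{\mathcal O}(\epsilon^{-q}+(\zeta/\epsilon)^{2\alpha}/\epsilon^2)$ |
| Lower bound, all protocols | $n,\Phi\to\infty$ | $(\epsilon^{-q}+\min\{\zeta^2,d^\alpha\}/\epsilon^2)^{1-o(1)}$ |

### 5.3 Discussion

**The crossover.** For $r=2$, local adaptivity is essentially optimal when $\zeta^2\le d^\alpha$, and linear compression is essentially optimal above that level. The lower bound on the second term of $\Phi$ uses linear local functions. Assuming smooth or convex $f_i$ therefore does not reduce this term.

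**Sharpness of Theorem 2.** Take $r=q$, a small fixed $\epsilon$, $n$ as in Remark 3, and $\zeta=d^c$ with $0<c<\alpha/q$. Thresholding uses $\tilde{\mathcal O}(\zeta^q)$ bits, whereas any method that works for all splits needs $d^{\alpha-o(1)}$ bits. Since $q$ can be arbitrarily close to 2, the exponent of $\zeta$ in Theorem 2 cannot be increased.

**Why two parties do not suffice.** With two workers the deviations from $\nabla f$ are opposite, and they still cancel after an odd nonlinear map. By Theorem 5, merging the workers into two groups cannot prove Theorem 4.

## 6 Proof of the Lower Bound

We hide a signal in one coordinate behind random masks. Each mask is cancelled by a further player, who adds two new masks of smaller amplitude on a larger support. All masks have about the same Euclidean length, but only the last and flattest ones remain in the sum.

**The construction.** Fix integers $D,m\ge1$ and $\rho\ge2$, and put

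$$\sigma_l:=\rho^{-l},\qquad m_l:=\rho^{2l}m,\qquad N:=m_{D-1}.$$

Draw a uniformly random chain $K=(K_0\subset\dots\subset K_{D-1}=[N])$ with $|K_l|=m_l$, and a uniform index $J\in K_0$. We also set $K_{-1}:=K_0$ and $m_{-1}:=m$.

For each binary word $w$ of length $l+1\in\{1,\dots,D\}$, draw a mask $V_w\in\mathbb R^N$ supported on $K_l$. Its entries on $K_l$ have the Laplace density $e^{-|x|/\sigma_l}/(2\sigma_l)$. Given $K$, all these entries and $J$ are independent. For the empty word, set $V_\emptyset:=0$ under the law $\mathbb P_0$, and $V_\emptyset:=e_J$ under the law $\mathbb P_1$.

The players are the $2^D-1$ words $u$ of length less than $D$. Player $u$ receives

$$W_u:=V_u-V_{u0}-V_{u1},\qquad\text{so that}\qquad\sum_uW_u=V_\emptyset-\xi,\quad\xi:=\sum_{|w|=D}V_w.\tag{6}$$

Consider a deterministic broadcast protocol among these players, with transcript $\Pi$ taking at most $e^\beta$ values. The inputs that produce a given transcript form a product set. Hence $\mathbf 1\{\Pi=\pi\}=\prod_u\chi_u(\pi,W_u)$ for indicator functions $\chi_u$.

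**Sensitivity of a subtree.** Put $\varphi_u\equiv1$ for $|u|=D$, and define recursively

$$\varphi_u(\pi,v):=\mathbb E\big[\chi_u(\pi,v-V_{u0}-V_{u1})\,\varphi_{u0}(\pi,V_{u0})\,\varphi_{u1}(\pi,V_{u1})\ \big|\ K\big].\tag{7}$$

This is the probability that the subtree rooted at $u$ is consistent with $\pi$ when $V_u=v$. For $|u|=l$, it depends on $K$ only through $K_l,\dots,K_{D-1}$. Define

$$\Delta_u(j,t):=\Big(1-\frac{\varphi_u(\Pi,V_u+te_j)}{\varphi_u(\Pi,V_u)}\Big)_+,\qquad\delta_l:=\sup_{|u|=l,\ |t|\le\sigma_l}\mathbb E\operatorname*{avg}_{j\in K_{l-1}}\Delta_u(j,t).$$

An expression $(1-y/x)_+$ is taken to be zero when $x=0$. Note that $\delta_D=0$.

In Lemmas 7–9, expectations are under $\mathbb P_0$, and we fix a word $u$ of length $l<D$ and a shift $|t|\le\sigma_l$. Let $\mathcal F$ consist of $K$ and all masks except those of the proper descendants of $u$. It determines $V_u$ and the product $o(\pi)$ of the indicators of all players outside the subtree of $u$. Given $\mathcal F$, the triple $(V_{u0},V_{u1},\Pi)$ has density

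$$p(v)\,p(v')\;o(\pi)\,\chi_u(\pi,V_u-v-v')\;\varphi_{u0}(\pi,v)\,\varphi_{u1}(\pi,v'),\tag{8}$$

where $p$ is the product Laplace density of scale $\sigma_l$ on $\mathbb R^{K_l}$.

**From short shifts to long shifts.** The quantity $\delta_{l+1}$ controls only shifts of length $\sigma_l/\rho$. We concatenate such shifts by moving the two sibling masks in opposite directions, which their parent cannot observe.

**Lemma 7.** $\ \mathbb E\operatorname*{avg}_{j\in K_l}\Delta_{u0}(j,t)\le2e^2\rho\,\delta_{l+1}$.

*Proof.* Fix $\mathcal F$, $j\in K_l$ and $(v,v',\pi)$. For $0\le i\le\rho$, put

$$b_i:=\varphi_{u0}(\pi,v+ite_j/\rho),\qquad b_i':=\varphi_{u1}(\pi,v'-ite_j/\rho).$$

Let $a_i:=(1-b_{i+1}/b_i)_+$, $a_i':=(1-b'_{i+1}/b'_i)_+$ and $c_i:=\prod_{s<i}(1-a_s)(1-a_s')$.

We have $b_{i+1}\ge(1-a_i)b_i$ and $b'_{i+1}\ge(1-a'_i)b'_i$. It follows that $b_ib_i'\ge b_0b_0'c_i$ and $b_\rho\ge b_0c_\rho$. Therefore

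$$b_0b_0'\Big(1-\frac{b_\rho}{b_0}\Big)_+\le b_0b_0'\sum_{i<\rho}(c_i-c_{i+1})\le\sum_{i<\rho}b_ib_i'\,(a_i+a_i').$$

Multiply by $p(v)p(v')o(\pi)\chi_u(\pi,V_u-v-v')$, integrate, and sum over $\pi$. By (8), the left side becomes $\mathbb E[\Delta_{u0}(j,t)\mid\mathcal F]$.

In the $i$-th term on the right, take $v+ite_j/\rho$ and $v'-ite_j/\rho$ as new variables. This preserves $v+v'$ and changes $p(v)p(v')$ by a factor of at most $e^2$. The term is thus at most

$$e^2\,\mathbb E\big[\Delta_{u0}(j,t/\rho)+\Delta_{u1}(j,-t/\rho)\mid\mathcal F\big].$$

Sum over $i$, average over $j\in K_l$, and take expectations. ∎

**Restricting the support.** A short transcript cannot concentrate the sensitivity of a subtree on the smaller set $K_{l-1}$.

**Lemma 8.** $\ \mathbb E\operatorname*{avg}_{j\in K_{l-1}}\Delta_{u0}(j,t)\le\mathbb E\operatorname*{avg}_{j\in K_l}\Delta_{u0}(j,t)+\sqrt{\beta/(2m_{l-1})}$.

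*Proof.* For $l=0$ the two sets coincide. Otherwise, condition on $V_{u0}$ and $K_l,\dots,K_{D-1}$. The vector $(\Delta_{u0}(j,t))_{j\in K_l}$ is then a function of $\Pi$ alone, so it is one of at most $e^\beta$ fixed vectors in $[0,1]^{K_l}$. Under this conditioning, $K_{l-1}$ is still a uniform subset of $K_l$ of size $m_{l-1}$. The maximal inequality (13) gives the claim. ∎

**Moving up one level.** A shift of $V_u$ can be absorbed by the mask $V_{u0}$.

**Lemma 9.** $\ \delta_l\le41\rho\,\delta_{l+1}+4\sqrt{\beta/m_{l-1}}$.

*Proof.* For $j\in K_{l-1}$, let $L_j:=p(V_{u0}+te_j)/p(V_{u0})$. Given $\mathcal F$, these variables are independent, have mean one, and lie in $[1/e,e]$. A change of variables in (7) gives

$$\varphi_u(\pi,V_u+te_j)=\iint p(v+te_j)\,p(v')\,\chi_u(\pi,V_u-v-v')\,\varphi_{u0}(\pi,v+te_j)\,\varphi_{u1}(\pi,v')\,dv\,dv'.$$

Comparing with (8), we obtain almost surely

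$$\frac{\varphi_u(\Pi,V_u+te_j)}{\varphi_u(\Pi,V_u)}\ge\mathbb E\big[L_j\,(1-\Delta_{u0}(j,t))\mid\mathcal F,\Pi\big].$$

Consequently,

$$\Delta_u(j,t)\le\big|\mathbb E[L_j-1\mid\mathcal F,\Pi]\big|+e\,\mathbb E[\Delta_{u0}(j,t)\mid\mathcal F,\Pi].\tag{9}$$

Average (9) over $j\in K_{l-1}$ and take expectations. Let $s_j(\mathcal F,\pi)$ be the sign of $\mathbb E[L_j-1\mid\mathcal F,\Pi=\pi]$. By (13), applied conditionally on $\mathcal F$, the first term contributes

$$\mathbb E\operatorname*{avg}_{j\in K_{l-1}}s_j(\mathcal F,\Pi)(L_j-1)\le(e-1/e)\sqrt{\beta/(2m_{l-1})}.$$

By Lemmas 7 and 8, the second term contributes at most $2e^3\rho\,\delta_{l+1}+e\sqrt{\beta/(2m_{l-1})}$. Add the two bounds and take the supremum over $u$ and $t$. ∎

**Lemma 10 (Hidden signal).** *The laws of $(K,J,\Pi)$ under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at most $\frac1{10}41^D\rho\sqrt{\beta/m}$.*

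*Proof.* The distance equals $\mathbb E\sum_\pi(\varphi_\emptyset(\pi,0)-\varphi_\emptyset(\pi,e_J))_+$, which is at most $\delta_0$. Since $\delta_D=0$ and $m_{l-1}\ge\rho^{2(l-1)}m$, Lemma 9 yields

$$\delta_0\le4\sum_{l<D}(41\rho)^l\sqrt{\beta/m_{l-1}}\le4\rho\sqrt{\beta/m}\sum_{l<D}41^l\le\tfrac1{10}41^D\rho\sqrt{\beta/m}.\qquad∎$$

**Reduction to optimization.** From now on, let $\eta:=80\epsilon$.

**Lemma 11.** *Let $2^D\le n$. Let $Y$ be a $d\times N$ matrix whose columns satisfy $\|y_a\|\le1$ and $h(y_a)\ge\eta$, and suppose that*

$$\mathbb E\|Y\xi\|^2\le10^{-4},\qquad\mathbb E\,h(Y\xi)^2\le10^{-4}\eta^2.\tag{10}$$

*Let $|\cdot|$ be any norm, and let $R$ bound $|y_a|$ and $\mathbb E|YV_w|$ for all $a$ and all $w\ne\emptyset$. Suppose a $B$-bit protocol has accuracy $\epsilon$ on all problems with linear $f_i$ that satisfy (2) and*

$$\max_i|\nabla f_i-\nabla f|\le400\cdot4^DR.\tag{11}$$

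*Then $B>m/(60^D\rho)^2$.*

*Proof.* Assign $n':=\lfloor n/(2^D-1)\rfloor$ workers to each player $u$, and give each of them the function $x\mapsto-c\langle YW_u,x\rangle$, where $c:=n/(2n')\le2^D$. The remaining workers receive the zero function. Under $\mathbb P_1$, equation (6) gives $f(x)=-\frac12\langle y_J-Y\xi,x\rangle$.

Every local gradient has $|\cdot|$-norm at most $2^D\sum_w|YV_w|$, where the sum includes the empty word. So the left side of (11) has expectation at most $4^{D+1}R$. By Markov's inequality and (10), with probability at least $0.98$ we have (11), $\|Y\xi\|\le1$ and $h(Y\xi)\le\eta/8$.

On this event the problem is admissible, so the error is at most $10\epsilon$ with conditional probability at least $0.9$. In that case

$$\langle y_J,x_{\rm out}\rangle\ge h(y_J)-2h(Y\xi)-20\epsilon\ge\eta/2.$$

We can therefore fix the shared random string so that

$$\mathbb P_1\big(\langle y_J,x_{\rm out}\rangle\ge\eta/2\big)\ge0.88.\tag{12}$$

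The players simulate each round by announcing the sums of their own workers' contributions. This is a broadcast protocol with at most $e^\beta$ transcripts for $\beta:=2^DB$, and its transcript determines $x_{\rm out}$.

Next we bound the same probability under $\mathbb P_0$. The entries of $\xi$ are independent and centered, with variance $2^{D+1}m/N\ge1/N$. Hence every $x\in X$ satisfies

$$\frac1N\sum_a\langle y_a,x\rangle^2\le\mathbb E\langle Y\xi,x\rangle^2\le10^{-4}\eta^2.$$

So $\langle y_a,x\rangle\ge\eta/2$ holds for at most a $4\cdot10^{-4}$ fraction of the indices $a$. Under $\mathbb P_0$, the index $J$ is uniform on $K_0$ given $(K,\Pi)$. Since $K_0$ is a uniform $m$-subset of $[N]$, inequality (13) gives

$$\mathbb P_0\big(\langle y_J,x_{\rm out}\rangle\ge\eta/2\big)\le4\cdot10^{-4}+\sqrt{\beta/(2m)}.$$

Together with (12) and Lemma 10, this forces $41^D\rho\sqrt{\beta/m}>1$. The claim follows from $2\cdot41^2\le60^2$. ∎

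## 7 Conclusion

In norms of type 2, a protocol can outperform linear compression by more than a polynomial factor only if it pays a nearly quadratic price for heterogeneity. On the $\ell_1$ ball, the essentially optimal strategy is to threshold while the workers are similar and to sketch linearly once they are not.

Some quantitative questions remain. We do not know whether the subpolynomial losses can be made logarithmic, or whether three workers already obey Theorem 4. If a parameter server is charged for each worker's message separately, the linear method costs an extra factor $n$. In that model our bounds match when $n=\Phi^{o(1)}$ or $(\zeta/\epsilon)^r\le d^\alpha/\epsilon^2$, and the other cases are open.

## References

- J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.
- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
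- A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC, 2015.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- K. Bonawitz, F. Salehi, J. Konečný, B. McMahan, M. Gruteser. Federated learning with autotuned communication-efficient secure aggregation. Asilomar, 2019.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- Y. Gao, R. Islamov, S. Stich. EControl: Fast distributed optimization with compression and error control. ICLR, 2024.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? NeurIPS, 2023.
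- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
- N. Ivkin, D. Rothchild, E. Ullah, V. Braverman, I. Stoica, R. Arora. Communication-efficient distributed SGD with sketching. NeurIPS, 2019.
- R. Jayaram, D. Woodruff. Data streams with bounded deletions. PODS, 2018.
- J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC, 2020.
- J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. IEEE Trans. Inf. Theory, 1979.
- S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Math., 1972.
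- Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.
- B. Maurey. Un théorème de prolongement. C. R. Acad. Sci. Paris, 1974.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
- A. Sahu, A. Dutta, A. Abdelmoniem, T. Banerjee, M. Canini, P. Kalnis. Rethinking gradient sparsification as total error minimization. NeurIPS, 2021.
- M. Saks, X. Sun. Space lower bounds for distance approximation in the data stream model. STOC, 2002.
- F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- S. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.

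## A Technical Lemmas

We use the following standard facts.

- **Maximal inequality.** Let $Z_\pi$, for at most $e^\beta$ indices $\pi$, be centered averages of $m$ variables, each ranging over an interval of length one. Within an average, the variables may be independent or sampled without replacement from a fixed list. Then $\mathbb Ee^{sZ_\pi}\le e^{s^2/(8m)}$ for all $s$ (Hoeffding, 1963), and hence
$$\mathbb E\max_\pi Z_\pi\le\sqrt{\beta/(2m)}.\tag{13}$$
- **Symmetric coefficients.** For independent symmetric variables $\omega_a$, conditioning on their absolute values in (3) gives
$$\mathbb E\Big\|\sum_a\omega_az_a\Big\|^2\le\tau^2\sum_a\mathbb E\omega_a^2\,\|z_a\|^2.\tag{14}$$
- **Gaussian comparison.** The expected squared norm of a centered Gaussian vector is monotone in its covariance, in the positive semidefinite order.
- **Laplace variables.** A Laplace variable of scale $\sigma$ has the law of $\sigma\sqrt{2E}\,\omega$, where $E$ is standard exponential and $\omega$ is an independent standard Gaussian. Its variance is $2\sigma^2$, and its $L_r$ norm is at most $r\sigma$. The maximum of $N$ independent standard exponentials has mean at most $1+\ln N$ and second moment at most $3(1+\ln N)^2$.

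**Lemma 12 (Packing).** *Suppose a $B$-bit protocol has accuracy $\epsilon$ on all problems with $\zeta=0$. Then every subset of $X$ whose points are more than $4\epsilon$ apart in $\|\cdot\|_*$ has at most $2^{B+1}$ elements.*

*Proof.* For a point $z$ of the subset, give every worker the function $x\mapsto\|x-z\|_*$. The output is within $2\epsilon$ of $z$ with probability at least $1/2$. So some fixed random string succeeds for half of the points. With this string there are at most $2^B$ outputs, and each serves at most one point. ∎

## B Sketched Exponential Weights

*Proof of Lemma 1.* Each participating worker rounds the entries of $U_t\mathcal E(\nabla f_i(x_t))$ to the nearest integer multiples of $\nu:=\epsilon/(\Gamma\sqrt d)$. The individual integers may be arbitrarily large, but their sums are at most $n(\sqrt dZ/\nu+1)$ in absolute value. It therefore suffices to add them modulo an integer exceeding twice this bound, as in Körner and Marton (1979) and Bonawitz et al. (2019). This gives the stated number of bits.

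Given $z_t$, the variable $\frac1k\langle U_tz_t,U_t\hat v\rangle$ has mean $\langle z_t,\hat v\rangle$ and variance at most $2\Gamma^2\|z_t\|_2^2/k$. Rounding changes it by at most $\epsilon$, so its second moment after rounding is at most $4G^2$. Clipping then changes its mean by at most $4\gamma G^2=4\epsilon$. Thus

$$|\mathbb E_t\ell_t(v)-\langle\nabla f(x_t),v\rangle|\le b+5\epsilon,\qquad\mathbb E_t\ell_t(v)^2\le4G^2.$$

Since $|\gamma\ell_t|\le1$, the standard regret bound for exponential weights gives, for every $v\in\mathcal V$,

$$\sum_t\big(\langle\mu_t,\ell_t\rangle-\ell_t(v)\big)\le\frac{\ln|\mathcal V|}\gamma+\gamma\sum_t\langle\mu_t,\ell_t^2\rangle.$$

Take expectations and divide by $T$. For every $x\in\operatorname{conv}\mathcal V$ we obtain

$$\frac1T\sum_t\mathbb E\langle\nabla f(x_t),x_t-x\rangle\le2(b+5\epsilon)+\epsilon+4\epsilon.$$

Convexity of $f$ completes the proof. ∎

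## C The Dichotomy

The next lemma is an approximate version of the Kwapień–Maurey argument.

**Lemma 13.** *For every $\Gamma>0$ and integer $N\ge1$, at least one of the following holds.*

*(i) There is a matrix $A$ such that $\|Ag\|_2\le\|g\|$ and $h(g)\le\eta\|g\|+\Gamma\|Ag\|_2$ for all $g$.*

*(ii) There are $y_1,\dots,y_N$ with $\|y_a\|\le1$ and $h(y_a)\ge\eta$ such that, for independent standard Gaussians $\omega_a$,*

$$\mathbb E\Big\|\sum_a\omega_ay_a\Big\|^2\le\tau^2\big(N\eta^2/\Gamma^2+2d^2\big).$$

*Proof.* Let $\mathcal S:=\{y:\|y\|\le1,\ h(y)\ge\eta\}$. If $\mathcal S$ is empty, then (i) holds with $A=0$. Otherwise define

$$\mathcal Q:=\{Q\succeq0:\ g^\top Qg\le\|g\|^2\ \ \forall g\},\qquad\Psi(\Sigma):=\max_{Q\in\mathcal Q}\operatorname{tr}(Q\Sigma),\qquad\kappa:=\eta^2/\Gamma^2.$$

By the minimax theorem, either some $Q\in\mathcal Q$ satisfies $y^\top Qy\ge\kappa$ on $\mathcal S$, or some $\Sigma\in\operatorname{conv}\{yy^\top:y\in\mathcal S\}$ satisfies $\Psi(\Sigma)\le\kappa$.

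In the first case take $A:=Q^{1/2}$. If $h(g)>\eta\|g\|$, then $\eta g/h(g)\in\mathcal S$, and so $h(g)\le\Gamma\|Ag\|_2$. This proves (i).

In the second case, Carathéodory's theorem writes $\Sigma$ as a convex combination of at most $2d^2$ matrices $yy^\top$, with weights $\pi_y$. List each such $y$ exactly $\lfloor N\pi_y\rfloor$ times. Fill the at most $2d^2$ remaining places with arbitrary elements of $\mathcal S$. The matrix $\Sigma':=\sum_ay_ay_a^\top$ then satisfies $\Psi(\Sigma')\le s:=N\kappa+2d^2$.

We claim that $\Sigma'/s\preceq\Sigma''$ for some $\Sigma''\in\operatorname{conv}\{zz^\top:\|z\|\le1\}$. The symmetric matrices dominated by an element of this hull form a closed convex set. Any functional $\operatorname{tr}(Q\,\cdot)$ that strictly separates $\Sigma'/s$ from this set must have $Q\succeq0$. After normalizing $\max_{\|z\|\le1}z^\top Qz=1$, it would give $\Psi(\Sigma')>s$. This proves the claim.

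By (14), a centered Gaussian vector with covariance $\Sigma''$ has expected squared norm at most $\tau^2$. Gaussian comparison now gives (ii). ∎

*Proof of Theorem 2.* Assume $\zeta^2\ge\lambda\tau^2B$. We first show that Lemma 13(i) holds for some $\Gamma\ge1$ with $\lceil\Gamma^2\rceil\le\lambda\tau^2B$.

John's theorem provides a matrix $A$ with $\|Ag\|_2\le\|g\|\le\sqrt d\|Ag\|_2$, so (i) always holds with $\Gamma^2=d$. This settles the case $B\ge d$. For $B<d$, use the construction of Section 6 with

$$\rho:=\big\lceil60(d/\epsilon)^{3/(D-1)}\big\rceil,\qquad m:=\big\lceil(60^D\rho)^2B\big\rceil,$$

and put $\Lambda:=1+\ln N$ and $\Gamma^2:=10^5\,4^D\tau^2\Lambda m$. We have $\Lambda\le5D\ln\rho\le10\rho^{D-1}$ and $\rho\le61(d/\epsilon)^{6/D}$. Hence, for a sufficiently large absolute constant $C$,

$$\lceil\Gamma^2\rceil\le\lambda\tau^2B,\qquad400\cdot4^D\tau\sqrt{2m}\le\zeta.\tag{15}$$

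Suppose that alternative (ii) holds, and let $Y$ have columns $y_a$. A mask $V_w$ with $|w|=D$ has independent entries $\sigma_{D-1}\sqrt{2E_a}\,\omega_a$. Condition on the $E_a$ and replace each of them by their maximum, using Gaussian comparison. This gives

$$\mathbb E\|YV_w\|^2\le2\Lambda\sigma_{D-1}^2\,\tau^2\big(N\eta^2/\Gamma^2+2d^2\big).$$

Now sum the $2^D$ masks with the triangle inequality. Using $\sigma_{D-1}^2N=m$, $\tau^2\le d$ and $\Lambda\le10\rho^{D-1}$, we find

$$\mathbb E\|Y\xi\|^2\le2\cdot10^{-5}\eta^2+10\cdot4^{D+1}d^3\rho^{-(D-1)}\le2\cdot10^{-5}\eta^2+11\epsilon^3\le10^{-4}\eta^2.$$

Since $h\le\|\cdot\|$ and $\eta\le1$, both conditions in (10) hold.

By (14) and $\sigma_l^2m_l=m$, we may take $|\cdot|=\|\cdot\|$ and $R=\tau\sqrt{2m}$ in Lemma 11. By (15), the protocol satisfies the hypothesis of that lemma. We obtain $B>m/(60^D\rho)^2\ge B$, a contradiction. So (i) holds.

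Condition (i) compares support functions. It says that $X$ is contained in $\{x:\|x\|_*\le\eta\}+\{A^\top\hat v:\|\hat v\|_2\le\Gamma\}$. Thus every $v\in X$ has a feature $\hat v$ with

$$\|\hat v\|_2\le\Gamma,\qquad|\langle g,v\rangle-\langle Ag,\hat v\rangle|\le\eta\|g\|\quad\forall g.$$

Let $\mathcal V$ be a maximal subset of $X$ with pairwise distances greater than $4\epsilon$. Then $\min_{\mathcal V}f\le f^\star+4\epsilon$, and $|\mathcal V|\le2^{B+1}$ by Lemma 12. For a polytope we may instead take its vertex set.

Run Algorithm 1 with all workers, $\mathcal E(g)=Ag$ and $k=\lceil\Gamma^2\rceil$. Then $z_t=A\nabla f(x_t)$ for every data split. Lemma 1 applies with $b=\eta$, $Z=1$ and $G^2=6$, and the error is at most $4\epsilon+2\eta+15\epsilon\le180\epsilon$. ∎

## D The $\ell_1$ Ball

**Upper bounds in Theorems 4 and 5.** Take $\mathcal V=\{\pm e_j\}$, $\hat v=v$ and $k=\Gamma=1$. Suppose that $b\le2\epsilon$ and $\mathbb E_t\|z_t\|_2^2\le s$, where $1\le s\le\operatorname{poly}(d/\epsilon)$. There are at most $n$ equally likely choices of $I_t$, so $\|z_t\|_2^2\le ns$. Lemma 1 then gives accuracy $19\epsilon$ with $\tilde{\mathcal O}(s/\epsilon^2)$ bits. Replacing $\epsilon$ by $\epsilon/19$ changes only the constants, so it remains to bound $s$.

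Write $g:=\nabla f(x_t)$ and $g_i':=\nabla f_i(x_t)-g$.

*Linear sketch.* Use all workers and the identity encoder. Then $b=0$ and $\|z_t\|_2^2\le d^\alpha$ by Hölder's inequality. The other two variants are needed only when they improve on this bound.

*Thresholding.* Use one random worker and $\mathcal E=S_{2\epsilon}$, so that $b\le2\epsilon$. Coordinatewise, $|S_{2\epsilon}(g+g_i')|\le|S_\epsilon(g)|+|S_\epsilon(g_i')|$. Moreover, $\|S_\epsilon(y)\|_2^2\le\epsilon^{2-p}\|y\|_p^p$ for every $p\ge2$. By (2) and (5),

$$\mathbb E_t\|z_t\|_2^2\le2\epsilon^{2-q}+2\epsilon^{2-r}\zeta^r.$$

The better of these two variants costs $\tilde{\mathcal O}(\Phi)$ bits.

*Composition.* For $n=2$, use both workers and $\mathcal E=S_{2\epsilon}$. Again $b\le2\epsilon$. Since $g_2'=-g_1'$ and thresholding is odd,

$$z_t=\tfrac12\big(S_{2\epsilon}(g_1'+g)-S_{2\epsilon}(g_1'-g)\big).$$

Thresholding is 1-Lipschitz, so $|z_t|\le|g|$ coordinatewise. A coordinate of $z_t$ vanishes unless the same coordinate of $g$ or $g_1'$ exceeds $\epsilon$ in absolute value. There are at most $\epsilon^{-q}+(\zeta/\epsilon)^r$ such coordinates. Hölder's inequality gives

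$$\|z_t\|_2^2\le\min\{\epsilon^{-q}+(\zeta/\epsilon)^r,\ d\}^\alpha.$$

Since $q\alpha+2=q$, this proves Theorem 5. ∎

**Lower bound in Theorem 4.** Let $s:=\lfloor(9\epsilon)^{-q}\rfloor\le d$. By the Gilbert–Varshamov bound, the cube $\{\pm1/s\}^s\subset X$ contains at least $e^{s/8}$ points that pairwise differ in at least $s/4$ coordinates. Their distances in the dual norm are at least $s^{-1/q}/2>4\epsilon$. Lemma 12 gives $B=\Omega(\epsilon^{-q})$.

We may therefore assume $M:=\min\{(\zeta/\epsilon)^r,d^\alpha/\epsilon^2\}\ge\epsilon^{-q}$. We show that for every integer $D\ge2$ with $2^D\le n$,

$$B\ge C^{-D}M^{1-C/D}.\tag{16}$$

The theorem follows by taking $D=\min\{\lfloor\log_2n\rfloor,\lceil\sqrt{\ln\Phi}\rceil\}$ and enlarging $C$.

Put $N_\star:=(M\epsilon^2)^{1/\alpha}$, so that $M\le N_\star\le\min\{d,M^{1/\alpha}\}$. Put $m_\star:=C_0^{-D}M^{1-1/D}$, where $C_0$ is a large constant depending only on $q$. If $m_\star<4^D$, then (16) follows from $B\ge1$. Otherwise choose

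$$\rho:=\big\lceil(N_\star/m_\star)^{1/(2D-2)}\big\rceil\ge2,\qquad m:=\big\lfloor N_\star/\rho^{2D-2}\big\rfloor.$$

These choices satisfy

$$m_\star/4^D\le m\le m_\star,\qquad N_\star/2\le N\le N_\star,\qquad\rho^2\le4M^{2/(\alpha D)}.$$

Take $y_a:=\eta e_a$ for $a\in[N]$. Here $h=\|\cdot\|_\infty$, and $\xi$ is a sum of $2^D$ Laplace vectors of scale $\sqrt{m/N}$. The moment bounds of Appendix A give

$$\mathbb E\|Y\xi\|_q^2\le\eta^24^Dq^2\,\frac m{N^\alpha}\le12800\,q^24^D\,\frac{m_\star}M,$$

$$\mathbb E\|Y\xi\|_\infty^2\le3\eta^24^D\,\frac mN\,(1+\ln N)^2\le6\eta^2(4/C_0)^DM^{-1/D}\big(1+\alpha^{-1}\ln M\big)^2.$$

Since $(1+\alpha^{-1}\ln M)^2=\mathcal O(D^2M^{1/D})$, both conditions in (10) hold when $C_0$ is large.

For a mask $V_w$ with $|w|=l+1$, we have

$$\mathbb E\|YV_w\|_r\le\eta r\sigma_lm_l^{1/r}\le\eta q\,m^{1/r}=:R,$$

because $2\le r\le q$. Also $\|y_a\|_r=\eta\le R$. Finally, $m\le C_0^{-D}(\zeta/\epsilon)^r$, so $400\cdot4^DR\le\zeta$ when $C_0$ is large. Thus (11), in the norm $\|\cdot\|_r$, implies (5).

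Lemma 11 now gives $B>m/(60^D\rho)^2$. Together with the bounds on $m$ and $\rho$, this proves (16). ∎
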